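# Ideal Formulations of the $k$-Delete Recovery Cost Have Worst-Case Size $n^{2\Gamma+k\pm O(1)}$ for Fixed $1\le k\le\Gamma/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-delete recoverable robust optimization, at most $\Gamma$ of $n$ cost coefficients increase, after which up to $k$ selected items may be deleted. Beck, Büsing, and Ljubić give mixed-integer formulations with $O(n^2)$ and $O(n^{\Gamma+1})$ constraints. We ask how many inequalities are needed for an ideal formulation, i.e., a linear system that projects onto the convex hull of the epigraph of the worst-case recovery cost over $\{0,1\}^n$. For fixed $1\le k\le\Gamma/2$ and $\varepsilon>0$, the worst-case answer is $\Omega(n^{2\Gamma+k-7-\varepsilon})$ and $O(n^{2\Gamma+k+1})$. In contrast, $O(n^2)$ inequalities suffice for $k=0$. The lower bound uses no complexity assumption, allows arbitrary auxiliary variables, and carries over to selection, assignment, and facility location. If $k=1$ and $\Gamma$ may grow, then $2^{\Omega(n^{1/3})}$ inequalities can be necessary and the selection problem is NP-hard.

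**Keywords.** Recoverable robustness, Budgeted uncertainty, Extended formulations, Extension complexity

## 1. Introduction

A model that accounts for uncertain data is only useful if it can be solved, and for $0$–$1$ problems this depends heavily on its linear relaxation. Budgeted uncertainty behaves well in this respect. Bertsimas and Sim (2003) show that the worst-case cost of a binary vector is the minimum of $n+1$ affine functions. The convex hull of its epigraph thus has a formulation of size $O(n^2)$ for every budget $\Gamma$; see also Atamtürk (2006).

Beck et al. (2026) add a recovery stage in which up to $k$ selected items may be deleted once the costs are known. They derive two formulations of size $O(n^{\Gamma+1})$ that enumerate the scenarios and two of size $O(n^2)$, and they note that the relaxations of the latter may be weak. One would therefore like to strengthen these models until they describe the recovery cost as tightly as is possible for $k=0$.

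In this paper, we determine what this would cost. For fixed $1\le k\le\Gamma/2$, the worst-case size of an ideal formulation of the recovery cost has exponent $2\Gamma+k$, up to an absolute additive constant. Hence, allowing one deletion raises the size from quadratic to roughly the *square of the number of scenarios*, and the exponent then grows at rate one in $k$. For $k>\Gamma/2$, our bounds do not match: the exponent lies between $5\Gamma/2-O(1)$ and $3\Gamma+1$.

The upper bound comes from a dynamic program that remembers three things: the current scenario, the value of the worst scenario, and the $k$ items of largest nominal cost. These have about $n^\Gamma$, $n^\Gamma$, and $n^k$ states. The lower bound uses all three to store independent data, and it shows that no linear formulation can substantially compress their product.

### Related Literature

Deletions under budgeted uncertainty go back to Büsing et al. (2011), who give an integer formulation of quadratic size for the knapsack problem. Beck et al. (2026) treat general $0$–$1$ problems and leave their complexity open. Goerigk et al. (2022) prove NP-hardness of recoverable robust selection for a different recovery action, the exchange of items. We are not aware of a previous lower bound on ideal formulations of the $k$-delete recovery cost.

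Our lower bound follows the approach of Yannakakis (1991) and Fiorini et al. (2015). Gajarský et al. (2015) obtain parameterized bounds of the form $n^{\Omega(\ell)}$ by encoding $\ell$ variables with large domains together with their pairs. Since we need the constant in the exponent, we combine the slack matrix of Fiorini et al. with a sunflower argument in the style of Razborov (1985). We claim no novelty for this step or for packing several equations into the digits of one number, as in Pokutta and Van Vyve (2013). The way in which we let four blocks of data meet is adapted from the reduction of Saha et al. (2024) for partially dynamic shortest paths. Our contribution is to realize such a construction in the recovery cost alone, without side constraints, and to store a fifth block in the deletions.

### Outline

Section 2 fixes the notation. We construct an ideal formulation in Section 3 and prove the lower bounds in Section 4. Section 5 concludes. The proofs of three technical lemmas are given in the appendices.

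## 2. Problem Statement

Let $N=\{1,\dots,n\}$ be a set of items with nominal costs $\bar c\in\mathbb R^n_{\ge0}$ and deviations $\Delta c\in\mathbb R^n_{\ge0}$, and let $k,\Gamma\ge1$ be integers. We identify $x\in\{0,1\}^n$ with its support $S$ and write $\bar c(S)=\sum_{i\in S}\bar c_i$. A *scenario* is a set $U\subseteq N$ of at most $\Gamma$ *raised* items. Its costs are $c^U_i=\bar c_i+\Delta c_i$ for $i\in U$ and $c^U_i=\bar c_i$ otherwise. The cost that remains after recovery is

$$
R_k(S,U)=\sum_{i\in S}c^U_i-\max_{K\subseteq S,\,|K|\le k}\sum_{i\in K}c^U_i
=\max_{\nu\ge0}\Big\{\sum_{i\in S}\min\{c^U_i,\nu\}-k\nu\Big\}.\tag{1}
$$

The second equality is the duality argument used by Beck et al. (2026). The maximum is attained at every $\nu$ that separates the $k$ most expensive items from the others. The *recovery cost* is $\beta_k(S)=\max_U R_k(S,U)$, also written $\beta(x)$. The $k$-delete recoverable robust problem is to minimize $f^\top x+\beta(x)$ over $X\subseteq\{0,1\}^n$, where $f\ge0$. In the *selection problem*, $X$ consists of all sets of a given cardinality.

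We study the polyhedra

$$
P(X)=\operatorname{conv}\{(x,\eta):x\in X,\ \eta\ge\beta(x)\}\quad\text{and}\quad P=P(\{0,1\}^n).
$$

The extension complexity $\operatorname{xc}$ of a polyhedron is the least number of inequalities in a linear system that projects onto it. Equations and variables are not counted. It does not increase when passing to a face or an affine image. A system that projects onto $P$ is an *ideal formulation of the recovery cost*. We write $\operatorname{xc}(n,k,\Gamma)$ for the maximum of $\operatorname{xc}(P)$ over all $\bar c$ and $\Delta c$.

## 3. An Ideal Reformulation

Number the items so that $\bar c_1\le\dots\le\bar c_n$. In addition, rank them by deviation, breaking ties arbitrarily. Let $\operatorname{top}_i(S)$ consist of the $\Gamma$ items of largest deviation in $S\cap\{1,\dots,i\}$, or of all these items if there are fewer. The following lemma is proved in Appendix A.

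**Lemma 1.** *For every $S\ne\emptyset$, there is an $i\in S$ with $|\operatorname{top}_i(S)|=\min\{\Gamma,|S|\}$ and $\beta_k(S)=R_k(S,\operatorname{top}_i(S))$.*

**Theorem 1.** *Fix $\Gamma\ge1$. For every $k\ge1$, we have $\operatorname{xc}(n,k,\Gamma)=O(n^{2\Gamma+\min\{k,\Gamma\}+1})$.*

*Proof.* Let $\kappa=\min\{k,\Gamma\}$. Split a set $S$ with $|S|>k$ into consecutive parts $S^0,K,S^1$ with $|K|=\kappa$ and $|S^1|=k-\kappa$. If $S^1\neq\emptyset$, then $\kappa=\Gamma$, and in each scenario at most $\Gamma$ items of $S^0\cup K$ cost more than the cheapest item of $S^1$. Hence, some optimal deletion contains $S^1$, and $\beta_k(S)=\beta_\kappa(S^0\cup K)$.

An unraised item of $S^0$ costs no more than any item of $K$, so it need not be deleted. For $U\subseteq S^0\cup K$, this gives $R_\kappa(S^0\cup K,U)=\bar c(S^0)+g(K,U)$, where

$$
g(K,U)=R_\kappa(K\cup U,U)-\bar c(U\setminus K).
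$$

Lemma 1 yields

$$
\beta_k(S)=\bar c(S^0)+\max_{0\le i\le\max K}g(K,\operatorname{top}_i(S)).\tag{2}
$$

For each of the $O(n^\kappa)$ sets $K$ and each of the $O(n^\Gamma)$ values $\theta$ of $g(K,\cdot)$, we build an acyclic network. Its nodes are the pairs $(i,U)$ with $0\le i\le\max K$, $|U|\le\Gamma$, and $g(K,U)\le\theta$. Its source is $(0,\emptyset)$. An arc into layer $i$ decides $x_i$ and updates $U=\operatorname{top}_i(S)$. The decision is free for $i<\min K$ and is prescribed by $K$ afterward. Behind layer $\max K$, a counter with $O(n^2)$ arcs selects exactly $k-\kappa$ of the remaining items. This network has $O(n^{\Gamma+1})$ arcs.

We assign the value $\eta=\theta+\bar c(S^0)$ to each path. One further counter generates the sets with $|S|\le k$, to which we assign $\eta=0$. Now join all networks in parallel. The pair $(x,\eta)$ is a linear function of the incidence vector of a path. By (2), every path satisfies $\eta\ge\beta(x)$, and every $x$ has a path with equality. Thus, $P$ is the sum of a linear image of the unit-flow polytope and the ray in direction $\eta$. This description needs one inequality per arc and one for the ray. ∎

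Storing the number of selected items in each node costs another factor $n+1$. Hence, for fixed $\Gamma$ and arbitrary $k$, the selection problem is a shortest path problem of polynomial size.

## 4. Lower Bounds

We first show that a face of $P$ can impose inequalities on sliding windows of items. We then turn these into equations and use the equations to copy data between windows.

### 4.1. Sliding Windows

A *layout* consists of integers with

$$
0\le r\le k-1,\qquad \Gamma\ge2r+2,\qquad \Gamma<t_1<\dots<t_r<t^*\le T_0,\qquad T=T_0+r,
$$

and of disjoint nonempty groups of items $G_1,\dots,G_T$ with union $G$. The groups $G_{t^*-\Gamma+1},\dots,G_{t^*}$ must be singletons, and their items form the *anchor*. A *transversal* selects exactly one item from each group. At time $t\in\{\Gamma,\dots,T\}$, the active groups are

$$
A_t=\{t-\Gamma+1,\dots,t\}\cup\{T_0+h:\ t_h>t\}.
$$

Thus, each of the last $r$ groups is active both at the beginning and at the end. Given integer weights $w_i$, the *load* at time $t$ is

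$$
L_t(x)=\sum_{s\in A_t}\sum_{i\in G_s}w_ix_i .
$$

Let $\varphi(1)<\varphi(2)<\dots$ enumerate $\{2,3,\dots\}\setminus\{t_1,\dots,t_r\}$, so that $s+1\le\varphi(s)\le s+r+1$. The next lemma, proved in Appendix B, supplies costs for which all windows are equally bad scenarios.

**Lemma 2.** *For every layout, there are positive integers $C_1<\dots<C_T$, $D_0,\dots,D_T$, and $\nu_1<\dots<\nu_{T+1}=\nu_{T+2}=\cdots$, each with $O(T)$ bits, such that*

- (i) *$C_s+D_s=\nu_{\varphi(s)}$ for $1\le s\le T$, and $C_t+D_{t-\Gamma}=\nu_t$ for $\Gamma\le t\le T$;*
- (ii) *$C_{T_0}<\nu_1$, and $C_{T_0+h}=\nu_{t_h}$ for $1\le h\le r$;*
- (iii) *$D_s<D_{s'}$ whenever $0\le s\le T-\Gamma$ and $s<s'\le T$;*
- (iv) *$C_t+D_{t-\Gamma+1}<\nu_{t+1}$ for $\Gamma\le t\le T$.*

**Proposition 1.** *For every layout and all integer weights, there are costs on $G$ and on $k-1-r$ padding items such that a face of $P$ projects onto*

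$$
\operatorname{conv}\{x\text{ transversal}:\ L_t(x)\le L_\Gamma(x)\text{ for }\Gamma\le t\le T\}.
$$

*All padding items are selected on this face.*

*Proof.* Let $n$ be the total number of items and let $W=\sum_{i\in G}|w_i|$. List the groups outside the anchor in the order

$$
t^*+1,\ t^*+2,\ \dots,\ T,\quad t^*-\Gamma,\ t^*-\Gamma-1,\ \dots,\ 1 .
$$

Give each item of the $j$th listed group the reward $\mu_i=(3W+1)(n+1)^{T-j}$, and give all other items reward zero. With $\Lambda=3W+1+\sum_i\mu_i$, set

$$
\bar c_i=\Lambda C_s-w_i,\qquad \Delta c_i=\Lambda D_s+w_i\qquad(i\in G_s).
$$

Padding items have nominal cost $\Lambda\nu_{T+1}$ and deviation zero. Since $|w_i|<\Lambda/2$, all data are nonnegative, and strict inequalities among the $C_s$ or the $D_s$ carry over to the items. From now on, we only consider sets $S$ that contain the anchor and the padding items. This restricts us to a face of $P$.

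*Step 1: Transversals.* Let $S\cap G$ be a transversal, and let $U^t$ consist of its items in the groups $t-\Gamma+1,\dots,t$. By Lemmas 1 and 2(iii), some $U^t$ with $\Gamma\le t\le T$ is a worst-case scenario.

A raised item of $G_s$ costs $\Lambda\nu_{\varphi(s)}$. Let $j=|\{h:t_h\le t\}|$. By Lemma 2(ii), the items that cost more than $\Lambda(\nu_t+\frac12)$ in scenario $U^t$ are exactly

- the $k-1-r$ padding items,
- the $r-j$ unraised items of the groups $T_0+h$ with $t_h>t$, and
- the items of the groups $s$ with $s\le t<\varphi(s)$.

The items of the last kind are indeed raised because $\varphi(s)\le s+\Gamma-1$. Their number is $t-(t-1-j)=j+1$. Hence, the list contains exactly $k$ items, and these are deleted. We obtain

$$
R_k(S,U^t)=\bar c(S\cap G)+\Lambda H_t+L_t(x)
$$

with

$$
H_t=\sum_{s=t-\Gamma+1}^tD_s-\sum_{s:\,s\le t<\varphi(s)}\nu_{\varphi(s)}-\sum_{h:\,t_h>t}\nu_{t_h}.
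$$

Every $t>\Gamma$ is either a value of $\varphi$ or one of the $t_h$. Lemma 2(i) thus gives

$$
H_t-H_{t-1}=D_t-D_{t-\Gamma}-\nu_{\varphi(t)}+\nu_t=0 .
$$

Let $H$ be the common value and define $\psi(x)=\beta(x)-\bar c(S\cap G)-\Lambda H$ for all $x$. We have shown that $\psi(x)=\max_tL_t(x)$ for transversals.

*Step 2: Other sets.* If $S\cap G$ is not a transversal, its *first defect* is the first listed group that does not contain exactly one item of $S$. We claim that $\psi(x)\ge-2W$ always holds, and that $\psi(x)\ge\Lambda-2W$ if the first defect contains at least two items of $S$.

Replacing $w$ by zero while keeping $\Lambda$ changes each of $\beta(x)$ and $\bar c(S\cap G)$ by at most $W$. It therefore suffices to show $\psi\ge0$ and $\psi\ge\Lambda$, respectively, for $w=0$. Let $s(i)$ be the group of item $i$. For a scenario $U\subseteq S\cap G$ and $\nu_1\le\nu\le\nu_{T+1}$, Equation (1) shows that $H+\psi(x)/\Lambda$ is at least

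$$
\Phi(U,\nu)=\sum_{i\in U}\min\{D_{s(i)},\nu-C_{s(i)}\}-\sum_{i\in(S\cap G)\setminus U}\max\{0,C_{s(i)}-\nu\}-(r+1)\nu .
$$

Only the last $r$ groups contribute to the second sum, and this sum vanishes for $\nu\ge\nu_{t^*}$.

For a transversal and $\nu\in\{\nu_t,\nu_{t+1}\}$, Step 1 gives $\Phi(U^t,\nu)=H$, because $\Lambda\nu$ separates the deleted items from the others. Here, the item of group $t-\Gamma+1$ contributes $D_{t-\Gamma+1}$ to the first sum, and the item of group $t$ contributes $\nu-C_t$. We now compare a general set $S$ with a transversal.

(a) If $U$ is the anchor, then $\Phi(U,\nu_{t^*})=H$. This proves $\psi\ge0$.

(b) Suppose that the first defect is $t>t^*$ and contains at least two items of $S$. Let $U$ consist of two of them and of the items of the groups $t-\Gamma+2,\dots,t-1$. By Lemma 2(iv),

$$
\Phi(U,\nu_{t+1})=H+(\nu_{t+1}-C_t)-D_{t-\Gamma+1}\ge H+1 .
$$

(c) Suppose that the first defect is $s\le t^*-\Gamma$ and contains at least two items of $S$. Then every group after $s$, including each of the last $r$, contains exactly one item of $S$. Put $t=s+\Gamma-1<T_0$. Let $U$ consist of two selected items of $G_s$ and of the items of the groups $s+1,\dots,t-1$. The second sum is the same as for a transversal with scenario $U^t$, so Lemma 2(i) and (iii) give

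$$
\Phi(U,\nu_t)=H+D_s-(\nu_t-C_t)=H+D_s-D_{s-1}\ge H+1 .
$$

This proves the claim.

*Step 3: The face.* All transversals have the same total reward $\mu^*$. We show that

$$
\psi(x)-L_\Gamma(x)-\mu^\top x+\mu^*\ge0 .\tag{3}
$$

For a transversal, the left-hand side is $\max_tL_t(x)-L_\Gamma(x)$. For other sets, we use Step 2 and $|L_\Gamma(x)|\le W$. If the first defect contains no item of $S$, the choice of rewards implies $\mu^\top x\le\mu^*-(3W+1)$, so (3) is strict. Otherwise, the left-hand side is at least $\Lambda-3W-\sum_i\mu_i>0$. Replacing $\beta(x)$ by $\eta$ in (3) thus gives a valid linear inequality that defines the required face. ∎

### 4.2. From Inequalities to Equations

We now give each item of a layout a vector $\omega_i\in\mathbb Z^p$ and define

$$
\Omega_t(x)=\sum_{s\in A_t}\sum_{i\in G_s}\omega_ix_i .
$$

For each $t>\Gamma$, we choose a *depth* $p_t\in\{0,\dots,p\}$. Let $Y$ be the set of transversals for which $\Omega_t(x)$ and $\Omega_\Gamma(x)$ agree in their first $p_t$ entries, for all $t>\Gamma$.

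**Proposition 2.** *For suitable weights in Proposition 1, a face of $P$ projects onto $\operatorname{conv}Y$.*

*Proof.* Put $Z_t=\Omega_t-\Omega_\Gamma$, and choose an integer $b$ with $b>2\|Z_t(x)\|_\infty+1$ for all $t$ and all transversals. For $z\in\mathbb Z^p$, let $[z]_j=\sum_{a\le j}b^{j-a}z_a$. If $z=Z_t(x)$, then

$$
\big|[z]_p-b^{p-j}[z]_j\big|<b^{p-j}/2 .
$$

Hence, $2[z]_p\le b^{p-j}$ holds if and only if $[z]_j\le0$. Moreover, $[z]_j=0$ holds if and only if $z_1=\dots=z_j=0$.

Choose integers $\gamma_s$ whose sum over $A_t$ is $0$ for $t=\Gamma$ and $-b^{p-p_t}$ for $t>\Gamma$. To do so, set $\gamma_s=0$ for $s>T-\Gamma+1$ and solve for $\gamma_{t-\Gamma+1}$ in the order $t=T,\dots,\Gamma$. Let $w_i=2[\omega_i]_p+\gamma_s$ for $i\in G_s$.

For transversals, $L_t(x)\le L_\Gamma(x)$ is then equivalent to $[Z_t(x)]_{p_t}\le0$. The latter inequalities are linear in $x$ and valid for the face of Proposition 1. Making all of them tight yields the required face. ∎

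### 4.3. Embedding a Clique Polytope

For $\ell,q\ge2$ and $z\in\{0,\dots,q-1\}^\ell$, let $y(z)$ be the $0$–$1$ vector that indicates, for all coordinates $\alpha<\alpha'$ and all digits $\sigma,\sigma'$, whether $(z_\alpha,z_{\alpha'})=(\sigma,\sigma')$. Let $Q(\ell,q)$ be the convex hull of these vectors. The following bound is proved in Appendix C.

**Lemma 3.** *For fixed $\ell\ge2$, we have $\operatorname{xc}(Q(\ell,q))=\Omega\big((q/\log q)^\ell\big)$.*

For $\Gamma\ge4$ and $k\ge1$, we set

$$
m=\lfloor\Gamma/2\rfloor-1,\qquad r=\min\{k-1,m\},\qquad\lambda=4m+r .
$$

**Proposition 3.** *Let $\Gamma\ge4$, $k\ge1$, $q\ge2$, and $\rho\ge1$. There is an instance with at most $k+O((r+1)\Gamma^3\rho^2q^{\rho+2})$ items such that $Q(\lambda\rho,q)$ is a linear image of a face of $P$.*

*Proof.* We apply Proposition 2 with $p=2m+3$. Split the $\lambda\rho$ coordinates of $z$ into $\lambda$ *cells* of $\rho$ coordinates each. The *value* of a cell is the number in $\{0,\dots,q^\rho-1\}$ with these base-$q$ digits. Arrange the cells in ordered blocks $B_1,\dots,B_4$ of size $m$ and a block $B_5=(e_1,\dots,e_r)$.

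*The layout.* Groups come in *rounds* of $\Gamma$ consecutive groups, called *slots*. Slots $1,\dots,m$ form the left side, slot $m+1$ is the buffer, slot $m+2$ is the control slot, and the remaining slots form the right side.

The *configuration* $(B,B')$ places the cells of $B$ in the first slots of the left side and those of $B'$ in the first slots of the right side. The configuration $(B,e,B')$ also places the cell $e$ in the buffer. All other slots, except for the control slot, are empty. We use the following sequence, whose middle row is run for $h=1,\dots,r$:

$$
\begin{gathered}
(B_2,B_1),\ (B_2,B_3),\ (B_1,B_3),\ (B_4,B_3),\\
(B_4,e_h,B_3),\ (B_4,B_3),\\
(B_4,B_1),\ (B_4,B_2),\ (B_1,B_2),\ (\emptyset,\emptyset),\ (B_1,B_2),\ (B_5,B_2),\ (B_5,B_1).
\end{gathered}\tag{4}
$$

By inspection, any two cells occur together in some configuration. Each configuration lasts for one *plain* round, followed by one *probing* round for each pair $\alpha<\alpha'$ of coordinates in its cells. These rounds form the groups $1,\dots,T_0$. The last $r$ groups form an incomplete plain round in which slot $h$ holds $e_h$. Let $t_h$ be the buffer group in the plain round of $(B_4,e_h,B_3)$, and let $t^*$ be the last group of the single round of $(\emptyset,\emptyset)$.

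*The items.* All entries of $\omega_i$ not specified below are zero.

- An empty slot has one item.
- A slot that holds a cell has one item for each value $v$ of the cell. Its first entry is $v$. In a round that probes $(\alpha,\alpha')$, its second entry is the digit at $\alpha$ if the cell contains $\alpha$, and its third entry is defined in the same way for $\alpha'$. For the $j$th cell of $B_1$, entry $3+j$ is $v$. For the $j$th cell of $B_2$, entry $3+m+j$ is $v$.
- A control slot has one item with vector $(-u,-\sigma,-\sigma',0,\dots,0)$ for each $u\in\{0,\dots,\lambda q^\rho\}$ and all digits $\sigma,\sigma'$. In plain rounds, we only allow $\sigma=\sigma'=0$. In the round of $(\emptyset,\emptyset)$, we also require $u=0$, so this round is an anchor.

There are $O((r+1)\Gamma^2\rho^2)$ rounds with $O(\Gamma q^{\rho+2})$ items each, which gives the claimed size.

*The depths.* For each $z$, let $x(z)$ be the transversal that selects the cell values and probed digits given by $z$, and that selects each $u$ so that the first entry of $\Omega_t$ vanishes at the end of the round. This is possible because the required $u$ is a sum of at most $2m+1+r\le\lambda$ cell values and is zero in the anchor round.

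At the end of a complete round, we set $p_t=2m+3$ if the round holds both $B_1$ and $B_2$, $p_t=m+3$ if it holds $B_1$ but not $B_2$, and $p_t=3$ otherwise. At all other times, we set $p_t=1$ if the first entry of $\Omega_t(x(z))$ vanishes for every $z$, and $p_t=0$ otherwise. By construction, $x(z)\in Y$ for all $z$.

*Values are copied.* Call $t>\Gamma$ a *copying time* if the groups $t$ and $t-\Gamma$ hold the same cell, or if $t$ is one of the $t_h$. For a transversal, let $v_s$ be the first entry of the item selected from $G_s$. From time $t-1$ to time $t$, the first entry of $\Omega$ changes by

$$
v_t-v_{t-\Gamma}-v_{T_0+h}\ \text{ if }t=t_h,\qquad v_t-v_{t-\Gamma}\ \text{ otherwise}.\tag{5}
$$

Consider $x(z)$ and a complete round that contains a copying time. Compared with the preceding round, at most one of the left side, the buffer, and the right side changes its content. If a side changes, the buffer is empty in both rounds. The quantity (5) can be nonzero only in the part that changes and in the control slot, and it is zero at every $t_h$. Hence, each copying time lies before all nonzero changes of its round or after all of them.

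The first entry of $\Omega(x(z))$ vanishes at both ends of the round, so it vanishes at times $t-1$ and $t$ for every copying time $t$. The same is true in the incomplete round, where nothing changes. Each of these two times therefore equals $\Gamma$ or has positive depth.

Consequently, (5) vanishes at all copying times for *every* $x\in Y$. A cell thus keeps its value as long as it stays in its slot. Moreover, $v_{t_h}=v_{T_0+h}$ because the buffer is empty in the round before that of $t_h$.

*Values are consistent.* Let $x\in Y$. We check along (4) that all occurrences of a cell have the same value.

- The depths force $B_1$ to agree with the first round whenever it occurs.
- Each uninterrupted stay of $B_2$ includes a round that also holds $B_1$. There, the depth forces $B_2$ to agree with the first round.
- Each of $B_3$ and $B_4$ has a single uninterrupted stay.
- The stay of $e_h$ in the buffer and its stay on the left side both have the value $v_{T_0+h}$.

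Hence, $x$ determines a vector $z$. The second and third entries of $\Omega_\Gamma(x)$ vanish, so they vanish at the end of every probing round. In a round that probes $(\alpha,\alpha')$, the selected control item thus has $(\sigma,\sigma')=(z_\alpha,z_{\alpha'})$.

Fix one probing round for each pair of coordinates and sum its control variables over $u$. This linear map sends $x\in Y$ to $y(z)$. Since $x(z)\in Y$ for every $z$, it maps $\operatorname{conv}Y$ onto $Q(\lambda\rho,q)$. ∎

### 4.4. Main Result and Consequences

**Theorem 2.** *For fixed $k\ge1$, $\Gamma\ge4$, and $\varepsilon>0$, we have*

$$
\operatorname{xc}(n,k,\Gamma)=\Omega(n^{\lambda-\varepsilon}),\qquad\lambda=4\lfloor\Gamma/2\rfloor+\min\{k,\lfloor\Gamma/2\rfloor\}-5 .
$$

*In particular, for fixed $1\le k\le\Gamma/2$, the quantity $\operatorname{xc}(n,k,\Gamma)$ is both $\Omega(n^{2\Gamma+k-7-\varepsilon})$ and $O(n^{2\Gamma+k+1})$.*

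*Proof.* Fix $\rho$ with $\lambda\rho/(\rho+2)>\lambda-\varepsilon$. For large $n$, Proposition 3 gives an instance with at most $n$ items and $q=\Omega(n^{1/(\rho+2)})$. Add arbitrary items to reach $n$; setting their variables to zero defines a face. By Lemma 3,

$$
\operatorname{xc}(P)=\Omega\big((q/\log q)^{\lambda\rho}\big)=\Omega(n^{\lambda-\varepsilon}).
$$

For $k\le\Gamma/2$, we have $\lambda\ge2\Gamma+k-7$, and the upper bound is Theorem 1. For $\Gamma<4$, the lower bound in the second statement is trivial. ∎

For $\Gamma\ge8$, we have $\lambda>\Gamma+1$. In this range, none of the four formulations of Beck et al. (2026) can be made ideal for all data by adding $O(n^{\Gamma+1})$ inequalities, regardless of the number of new variables. The obstruction also applies to the two problem classes of their computational study.

**Corollary 1.** *The lower bound of Theorem 2 also holds for the worst case of $\operatorname{xc}(P(X))$ for selection with $n$ items, assignment with $n$ agents, and single-source capacitated facility location with $n$ facilities.*

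*Proof.* Treat each padding item as a singleton group. Suppose that our items are among the variables of $X$, that all other variables have $\bar c_i=\Delta c_i=0$, and that every transversal extends to a point of $X$. Then $P(X)$ projects into $P$. The preimage of the face in Proposition 3 is a face of $P(X)$ and projects onto that face.

For selection, let the cardinality be the number of groups. For assignment, use one task per item and one agent per group, and add dummy agents. For facility location, use one facility of ample capacity per item and one customer per group. In both cases, an item is the variable that links its group to its task or facility. ∎

**Corollary 2.** *Let $k=1$ and let $\Gamma$ be part of the input. There are instances with $\operatorname{xc}(P)=2^{\Omega(n^{1/3})}$, and the selection problem with binary-encoded costs is NP-hard.*

*Proof.* Take $q=2$, $\rho=1$, and $\Gamma=2m+2$ in Proposition 3, so that $n=O(m^3)$. The polytope $Q(4m,2)$ projects onto the correlation polytope on $4m$ variables, whose extension complexity is $2^{\Omega(m)}$ (Fiorini et al. 2015). This proves the first claim.

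For the second, consider a maximum cut instance with $4m$ vertices, and let $X$ consist of the sets of cardinality $T$. Define four integer-valued functions on $X$:

- $g_0$ is the number of unselected anchor items;
- $g_1$ is the left-hand side of (3);
- $g_2=-\sum_{t>\Gamma}[Z_t]_{p_t}$;
- $g_3$ is a linear function that equals, on $Y$, the negative size of the cut $z$.

By the proofs above, the lexicographic minimizers of $(g_0,g_1,g_2,g_3)$ are the points of $Y$ that encode maximum cuts. All data can be computed in polynomial time. For a sufficiently large integer $M$ of polynomial encoding length, these points are thus the minimizers of $M^3g_0+M^2g_1+Mg_2+g_3$.

This function is $M^2\beta$ plus an affine function. We absorb $M^2$ into $\bar c$ and $\Delta c$. We make the linear coefficients nonnegative by adding a multiple of $\sum_ix_i$, which is constant on $X$. ∎

## 5. Conclusion

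For fixed $1\le k\le\Gamma/2$, we have determined the exponent of the worst-case size of an ideal formulation of the recovery cost up to an additive constant of at most eight. It is $2\Gamma+k$, whereas the exponent for $k=0$ is at most two.

Two questions remain. First, for $k>\Gamma/2$, we only know that the exponent lies between $5\lfloor\Gamma/2\rfloor-5$ and $2\Gamma+\min\{k,\Gamma\}+1$. Second, our instances use large coefficients and our bounds concern exact convex hulls. They do not rule out small formulations for small integer costs or small formulations with a small integrality gap.

## References

Atamtürk, A. (2006). Strong formulations of robust mixed 0–1 programming. *Mathematical Programming* 108.

Beck, Y., C. Büsing, and I. Ljubić (2026). Exact methods for solving $k$-delete recoverable robust 0–1 problems under budgeted uncertainty. arXiv:2609.29478.

Bertsimas, D. and M. Sim (2003). Robust discrete optimization and network flows. *Mathematical Programming* 98.

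Büsing, C., A. M. C. A. Koster, and M. Kutschka (2011). Recoverable robust knapsacks: $\Gamma$-scenarios. *Network Optimization (INOC 2011)*.

Erdős, P. and R. Rado (1960). Intersection theorems for systems of sets. *Journal of the London Mathematical Society* 35.

Fiorini, S., S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf (2015). Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM* 62.

Gajarský, J., P. Hliněný, and H. R. Tiwary (2015). Parameterized extension complexity of independent set and related problems. arXiv:1511.08841.

Goerigk, M., S. Lendl, and L. Wulf (2022). Recoverable robust representatives selection problems with discrete budgeted uncertainty. *European Journal of Operational Research* 303.

Pokutta, S. and M. Van Vyve (2013). A note on the extension complexity of the knapsack polytope. *Operations Research Letters* 41.

Razborov, A. A. (1985). Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR* 281.

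Saha, B., V. Vassilevska Williams, Y. Xu, and C. Ye (2024). Fine-grained optimality of partially dynamic shortest paths and more. arXiv:2407.09651.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43.

## Appendix A. Proof of Lemma 1

Let $\nu$ attain the maximum in (1) for a worst-case scenario. At this $\nu$, raising $j\in S$ increases the expression in braces by

$$
\delta_j=\max\{0,\min\{\Delta c_j,\nu-\bar c_j\}\}.
$$

Hence, every $U\subseteq S$ of size $\min\{\Gamma,|S|\}$ that maximizes $\sum_{j\in U}\delta_j$ is a worst-case scenario. Among these sets, choose one that minimizes $i=\max U$ and, subject to this, maximizes the sum of the deviation ranks, where larger deviations have higher rank.

Suppose that $U\ne\operatorname{top}_i(S)$. Then some $j\in S\setminus U$ with $j<i$ ranks above some $l\in U$. From $\Delta c_j\ge\Delta c_l$ and $\bar c_j\le\bar c_i$, we get $\delta_j\ge\min\{\delta_l,\delta_i\}$. If $\delta_j\ge\delta_i$, replacing $i$ by $j$ gives a maximizer with a smaller largest index. Otherwise, $l\neq i$ and $\delta_j\ge\delta_l$, so replacing $l$ by $j$ gives a maximizer with a larger rank sum. Both contradict the choice of $U$. ∎

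## Appendix B. Proof of Lemma 2

Let $E=4^{T_0+1}$ and $D_s=E$ for $s\le0$. Define

$$
\begin{aligned}
&\nu_t=E+4^t,\quad C_t=\nu_t-D_{t-\Gamma} &&\text{for }1\le t\le T_0,\\
&C_t=\nu_{t_h},\quad \nu_t=C_t+D_{t-\Gamma} &&\text{for }t=T_0+h,\ 1\le h\le r,\\
&\nu_t=4E &&\text{for }t>T,\\
&D_s=\nu_{\varphi(s)}-C_s &&\text{for }1\le s\le T .
\end{aligned}
$$

Call $s\ge1$ *early* if $\varphi(s)\le T_0$. Every $s\le T-\Gamma+1$ is early because $\Gamma\ge2r+2$. The first two lines thus only use values $D_s$ with $s\le0$ or $s$ early, so the recursion is well defined. It gives (i) and the equations in (ii).

We show by induction on $s$ that

$$
\tfrac34\,4^s\le C_s\le4^s\quad(s\le T_0),\qquad
\tfrac34\,4^{\varphi(s)}\le D_s-E\le4^{\varphi(s)}\quad(s\text{ early}).\tag{6}
$$

If $s>\Gamma$, then $\varphi(s-\Gamma)\le s-1$. Hence, $0\le D_{s-\Gamma}-E\le4^{s-1}$ holds for every $s\le T_0$, which gives the first bound. The second follows from $D_s-E=4^{\varphi(s)}-C_s$ and $\varphi(s)\ge s+1$.

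By (6), we have $0<C_1<\dots<C_{T_0}\le E/4<\nu_1$, which completes (ii). The remaining $C_s$ increase and lie in $(E,5E/4]$. The early $D_s$ also increase and lie in $(E,5E/4]$. Thus, $\nu_{T_0+1},\dots,\nu_T$ increase and lie in $(2E,5E/2]$, and $\nu_1<\dots<\nu_{T+1}$ follows.

If $s\le T_0$ is not early, then $D_s>2E-E/4$. If $s>T_0$, then $\varphi(s)=s+r+1>T$ and $D_s\ge4E-5E/4$. In both cases, $D_s$ exceeds $D_0$ and all early values, which proves (iii).

For $t<T$, Claim (iv) follows from (i) and $C_t<C_{t+1}$. For $t=T$, its left-hand side is at most $5E/2<4E$. Finally, all numbers are at most $4E$. ∎

## Appendix C. Proof of Lemma 3

Identify $z$ with the set $\{(\alpha,z_\alpha):1\le\alpha\le\ell\}$. For a set $J$ of coordinate–digit pairs,

$$
(|z\cap J|-1)^2=1-|z\cap J|+2\binom{|z\cap J|}{2}
$$

is a nonnegative affine function of $y(z)$. By Yannakakis (1991), the matrix of these values has nonnegative rank at most $\operatorname{xc}(Q(\ell,q))+1$. Its support is therefore covered by that many rectangles $\mathcal A\times\mathcal B$, none of which contains a pair with $|z\cap J|=1$.

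Let $J$ contain each coordinate–digit pair independently with probability $1/\ell$. Define the weight of a rectangle as

$$
\sum_{z\in\mathcal A}\Pr[J\in\mathcal B,\ z\cap J=\emptyset].
$$

All disjoint pairs are covered, so the weights sum to at least $q^\ell(1-1/\ell)^\ell\ge q^\ell/4$.

Fix a rectangle and let $\tau=1+\lceil \mathrm e\,\ell^2\ln q\rceil$. By Erdős and Rado (1960), every family of more than $\ell!\,\tau^\ell$ sets of size $\ell$ contains a *sunflower* with $\tau$ members, i.e., $\tau$ sets that consist of a common kernel and pairwise disjoint nonempty petals. Remove such sunflowers from $\mathcal A$ until at most $\ell!\,\tau^\ell$ sets remain.

Let $z$ belong to a removed sunflower. If $z\cap J=\emptyset$, then $J$ misses the kernel. If also $J\in\mathcal B$, then none of the other $\tau-1$ petals meets $J$ in exactly one element. The petals do so independently, each with probability at least $\frac1\ell(1-\frac1\ell)^{\ell-1}\ge\frac1{\mathrm e\ell}$. Hence, $z$ contributes at most

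$$
\Big(1-\frac1{\mathrm e\ell}\Big)^{\tau-1}\le q^{-\ell}
$$

to the weight. Every rectangle thus has weight at most $\ell!\,\tau^\ell+1$, and

$$
\operatorname{xc}(Q(\ell,q))+1\ge\frac{q^\ell}{4(\ell!\,\tau^\ell+1)}=\Omega\big((q/\log q)^\ell\big).\qquad∎
$$
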